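# Exponential Lower Bounds for Rocchio's Algorithm with Top-Ranked Feedback and Initial Queries of Bounded Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known mistake bounds for Rocchio's relevance feedback algorithm let the user return any misclassified document. We study the algorithm over $\{0,1\}^n$ when the user can judge only the top-ranked documents shown. Suppose the initial query has integer weights of absolute value at most $2^b$. We construct a collection and a one-term target, both depending on that query, for which $2^{n-O(\sqrt b+\log n)}-L$ irrelevant documents must be judged before the only relevant one enters a list of length $L$. The bound holds for the inner product, dice, cosine and Jaccard similarities, for arbitrary real updating factors, and for a fully cooperative user. For $L=1$ and $b\le n^2$, a suitable initial query gives an upper bound of $5n\cdot 2^{n-\Omega(\sqrt{b/\log n})}$. For $L=1$ and $b=n^2$, a suitable initial query gives the optimal bound $n-1$. Thus $\Theta(n^2)$ bits per initial weight are necessary and sufficient for a polynomial worst-case bound in this protocol.

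**Keywords:** relevance feedback, vector space, ranking, sympathetic user, lower bound.

## 1. Introduction

Rocchio's algorithm (Rocchio, 1971) refines a search by replacing the query with a linear combination of the initial query and the documents judged so far. Chen and Zhu (2002) analyzed it as a learning algorithm with arbitrary real coefficients, extending a method of (Kivinen et al., 1997). They considered monotone disjunctions of at most $k$ out of $n=2^d+k-1$ terms, under four standard similarities. They proved that the algorithm makes at least $n$ mistakes from the zero query, and at least $(n+k-3)/2$ from any zero-one query.

Later bounds are also polynomial. Chen and Fu (2007) gave polynomial upper bounds and a lower bound quadratic in the dimension for general linear classifiers. Chen, Fu and Abraham (2010) proved an $\Omega(k(n-k))$ lower bound for disjunctions when the inner product and a fixed query updating factor are used. For a single term and the inner product, the Perceptron convergence theorem shows that the linear order cannot be improved. The exponential bound of (Khardon et al., 2005) concerns a Perceptron with exponentially many features. Other limits of hypotheses confined to the span of the examples appear in (Warmuth and Vishwanathan, 2005).

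In these analyses of Rocchio's algorithm, the user may supply a relevant document that the system has failed to retrieve. Chen and Zhu's informal description of the algorithm is different: the system displays a short top-ranked list, and the user judges documents on it. They also give three reasons why their bounds might be pessimistic. The user may be sympathetic, a short list of good documents may suffice, and several documents may be judged at once.

We analyze this informally described protocol and grant all three relaxations. The lower bound then rises from linear to almost $2^n$, unless the initial query is given to very high precision.

- Take a zero-one initial query with at least eleven zeros, and a target term absent from it. On some collection, $\Omega(2^n/n)-L$ mistakes precede the first appearance of a relevant document in a list of length $L$ (Theorem 12).
- For every initial query with $b$-bit integer weights, some collection and some one-term target force $2^{n-O(\sqrt b+\log n)}-L$ mistakes (Theorem 13). This is the main result. The first term is $2^{n-o(n)}$ whenever $b=o(n^2)$.
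- For $L=1$, some initial query with $n^2$-bit weights guarantees at most $n-1$ mistakes, which is optimal (Theorem 14). For $b\le n^2$, the term $\sqrt b$ in the lower bound is correct up to a factor $O(\sqrt{\log n})$ (Theorem 15).

Problem 1 of (Chen and Zhu, 2002) concerns the passage from zero-one to real initial queries in their model. Our results show that, with top-ranked feedback, this passage changes the complexity exponentially.

Judging one top-ranked document at a time goes back at least to (Aalbersberg, 1992). The closest learning model we know is self-directed apple tasting (Devale et al., 2026), a variant of the model of (Helmbold et al., 2000). There the learner may inspect any point it chooses. Here it can inspect only points that a query in its current span ranks highly, and this restriction causes the exponential cost.

Our proof hides the relevant document at a point of large halfspace depth (Tukey, 1975). It uses Siegel's pigeonhole argument, rounding in the style of (Beck and Fiala, 1981), Fourier analysis of random subset sums as in (Borgs et al., 2001), and two classical theorems on quadratic forms.

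These are worst-case results. The hard collection depends on the initial query, as does the example sequence of Chen and Zhu. Its documents contain about half of all terms, and only one of them is relevant.

Section 2 defines the protocol, section 3 proves the technical lemmas, and section 4 proves the lower bounds. Section 5 discusses their sharpness, and section 6 lists open problems.

## 2. Rocchio's Algorithm with Top-Ranked Feedback

A document is a vector $x\in\{0,1\}^n$, and its length $|x|$ is its number of ones. We write $e_l$ for a unit vector, $\mathbf 1_A$ for the indicator vector of a set $A$, and $\mathbf 1$ for the all-ones vector. Logarithms are binary. For a query $w\in\mathbb R^n$, the inner product, dice, cosine and Jaccard similarities are

$$w\cdot x,\qquad \frac{2\,w\cdot x}{\|w\|_2^2+|x|},\qquad \frac{w\cdot x}{\|w\|_2\sqrt{|x|}},\qquad \frac{w\cdot x}{\|w\|_2^2+|x|-w\cdot x}.$$

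A fraction with zero denominator is read as zero. Throughout, $m$ is any one of these four. Each has the sign of $w\cdot x$, and each is nondecreasing in $w\cdot x$ when $w$ and $|x|$ are fixed.

**DEFINITION 1.** *A* collection *is a set of documents with a fixed linear order, used to break ties. The* target *is a nonempty monotone disjunction, and the documents satisfying it are* relevant*. Let $q\in\mathbb R^n$ be the initial query and $L\ge1$ the list length. At each step, Rocchio's algorithm with top-ranked feedback chooses any query*

$$w\in\operatorname{span}\big(\{q\}\cup\{\text{documents judged so far}\}\big).$$

*It shows the $L$ unjudged documents of the collection with the largest $m(w,x)$, and the user judges any of them. Each irrelevant document judged is a* mistake*.*

**DEFINITION 2.** *A vector $q\in\mathbb Z^n$ is a* $b$-bit query *if $\|q\|_\infty\le 2^b$. Let $L=1$, and let the user judge every document shown. Then $M(n,b)$ is the worst-case number of mistakes before a relevant document is shown, minimized over $b$-bit queries and over deterministic rules for choosing $w$. The rule may depend on the collection. The worst case is over all targets and all collections containing a relevant document.*

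**REMARK 3.** The allowed queries are those of Definition 3 in (Chen and Zhu, 2002). Only the initial query has bounded precision. Rescaling it changes nothing, so weights in any fixed floating-point format correspond to $b=O(1)$. Theorems 12 and 13 hold for every run of the protocol, even if the algorithm and the user both know the target and cooperate.

## 3. Technical Lemmas

**DEFINITION 4.** *Let $X\cup\{y\}$ be a set of documents of equal length, with $y_i=1$ and $x_i=0$ for all $x\in X$. We call $(X,y)$ a* $D$-trap *for the query $q$ and the term $i$ if some $\mu\in\mathbb R^n$ satisfies the following.*

*(T1) The vector $y-\mu$ is orthogonal to $q$ and to every $x\in X$.*

*(T2) For every $w\in\mathbb R^n$, at least $D$ documents $x\in X$ satisfy $w\cdot x\ge w\cdot\mu$.*

**LEMMA 5.** *Let $(X,y)$ be a $D$-trap for $q$ and $i$. On the collection $X\cup\{y\}$, with $y$ ordered last and with term $i$ as the target, at least $D-L+1$ mistakes occur before $y$ is shown.*

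**Proof.** Until $y$ is shown, every query $w$ lies in the span of $q$ and $X$. Hence $w\cdot y=w\cdot\mu$ by (T1). By (T2) and the equality of lengths, at least $D$ documents of $X$ precede $y$ in the ranking. When $y$ is first shown, at most $L-1$ of these are unjudged. □

The tie-breaking rule is not essential. If $L=1$ and ties are broken uniformly at random at each step, each of the first $\lfloor D/4\rfloor$ steps shows $y$ with probability at most $2/D$.

We obtain traps from integer zeros of

$$Q_i(z)=\|z\|_2^2-\tfrac12 z_i\|z\|_1 .$$

The set $X$ will consist of documents orthogonal to $z$. The next notion lets us turn approximate orthogonality into exact orthogonality.

**DEFINITION 6.** *Let $z\in\mathbb Z^n$. Given disjoint pairs $(j',j'')$ of coordinates, put $a_j=z_{j''}-z_{j'}$. The pairs form a* $\rho$-adjuster *for $z$ if every integer within $\rho$ of $\frac12\sum_j a_j$ is a subset sum of the $a_j$.*

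**LEMMA 7.** *Let $z\in\mathbb Z^n$ satisfy $z_i=\|z\|_\infty>0$ and $q\cdot z=\mathbf 1\cdot z=Q_i(z)=0$, and put $\hat z=z/z_i$. Let $S$ be a positive integer. Suppose there are disjoint sets of coordinates $F^+,F^-,G_1,\dots,G_4$ with the following properties.*

*(a) $|F^+|,|F^-|\ge100S$, and at most $S$ coordinates lie outside $F=F^+\cup F^-$.*

*(b) The deviations $|\hat z_l\mp\frac12|$, $l\in F^\pm$, are at most $\frac14$ each and at most $S$ in total.*

*(c) Each $G_h$ is the union of the pairs of a $2z_i$-adjuster for $z$, and $\frac14\le|\hat z_l|\le\frac34$ on $G_h$.*

*Then there is a $D$-trap for $q$ and $i$ with $D\ge 2^{n-170S}/n^2$.*

**Proof.** Let $y$ be the indicator of the positive coordinates of $z$. Put $\mu=y-\hat z$ and

$$X=\{x\in\{0,1\}^n:\ x_i=0,\ z\cdot x=0,\ |x|=|y|\}.$$

Then (T1) holds. Also $\mu\in[0,1]^n$, $\mu_i=0$, and $\mu_l\in[\frac14,\frac34]$ on $F$ and on each $G_h$. Since $\mathbf 1\cdot z=0$,

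$$\mathbf 1\cdot\mu=|y|,\qquad z\cdot\mu=\tfrac12\|z\|_1-\|z\|_2^2/z_i=0 .$$

To prove (T2), fix $w$. Choose $A^\pm\subseteq F^\pm$ of size $80S$ each. Let $\alpha$ and $-\beta$ be the averages of $\hat z$ on $A^+$ and $A^-$, so that $\alpha,\beta\in[\frac14,\frac34]$. Adding multiples of $\mathbf 1$ and $z$ to $w$ does not change $w\cdot(x-\mu)$ for $x\in X$. We may therefore assume that $w$ sums to zero on each of $A^+$ and $A^-$. Number the adjusters so that $W=\sum_{l\in G_1}|w_l|$ is the least of the four such sums.

Let $B$ consist of $4S$ coordinates of $F\setminus(A^+\cup A^-)$ with largest $|w_l|$, and put $\omega=\min_{l\in B}|w_l|$. Let $B^\pm$ be $F^\pm\setminus(A^\pm\cup B)$, with one coordinate dropped if needed to make its size even.

Consider the zero-one patterns $u$ on $B^+\cup B^-$ that have exactly half ones in each part and satisfy $\sum_l w_l(u_l-\frac12)\ge0$. The balanced patterns are closed under complementation, $\binom{2h}{h}\ge4^h/(2h+1)$, and $|B^+|+|B^-|\ge n-167S$. So there are at least $2^{n-170S}/n^2$ such patterns. We extend each one, in four steps, to a document $x\in X$ with $w\cdot x\ge w\cdot\mu$.

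*Step 1: a fractional document.* Set $\nu=u$ on $B^+\cup B^-$ and $\nu=\frac12$ on $G_1$. On $B\cup G_2\cup G_3\cup G_4$, set $\nu_l=1$ if $w_l>0$ and $\nu_l=0$ otherwise. Elsewhere set $\nu=\mu$.

In $w\cdot(\nu-\mu)$, the set $B$ contributes at least $S\omega$. By (b), the set $B^+\cup B^-$ contributes at least $-S\omega$. Each of $G_2,G_3,G_4$ contributes at least $W/4$. Thus

$$\sum_{l\notin G_1}w_l(\nu_l-\mu_l)\ge\tfrac34W. \tag{1}$$

*Step 2: restoring the equations.* By (a) and (b), the errors $E_1=\mathbf 1\cdot(\nu-\mu)$ and $E_2=\hat z\cdot(\nu-\mu)$ satisfy $|E_1|\le6S$ and $|E_2|\le7S$. The solution of

$$t^++t^-=-E_1,\qquad \alpha t^+-\beta t^-=-E_2$$

has $|t^\pm|\le20S$. Add $t^\pm/(80S)$ to every coordinate of $\nu$ in $A^\pm$. Now $\nu\in[0,1]^n$, $\mathbf 1\cdot\nu=|y|$ and $z\cdot\nu=0$, and (1) still holds.

*Step 3: rounding.* Suppose three coordinates outside $G_1$ are fractional. Some nonzero vector supported on them is orthogonal to $\mathbf 1$ and $z$. Move $\nu$ along it, in a direction that does not decrease $w\cdot\nu$, until one of the three becomes integral. Repeat while possible.

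The coordinates outside $G_1$ have an integer sum. So either none remains fractional, or exactly two do and they sum to one. In the second case, set the one with larger $w_l$ to one and the other to zero. Now (1) holds, $\mathbf 1\cdot\nu=|y|$, and $|z\cdot\nu|\le2z_i$.

*Step 4: adjusting.* With $j$ ranging over the pairs of $G_1$, the integer

$$\sigma=-\sum_{l\notin G_1}z_l\nu_l-\sum_jz_{j'}=\tfrac12\sum_ja_j-z\cdot\nu$$

is a subset sum of the $a_j$, by (c). Put a one at $j''$ for the pairs in this subset and at $j'$ for the other pairs. Put zeros on the rest of $G_1$.

The resulting document $x$ has $z\cdot x=0$, $|x|=|y|$ and $x_i=0$, and it extends $u$. The set $G_1$ contributes at least $-\frac34W$ to $w\cdot(x-\mu)$. So $w\cdot x\ge w\cdot\mu$ by (1). □

It remains to find $z$. For the rest of this section, $q$ is a $b$-bit query and

$$s=\lceil\sqrt b+\log n\rceil,\qquad \Delta=2^s,\qquad r=16s,\qquad T=C_1s,\qquad n\ge C_2T. \tag{2}$$

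Here $C_1$ and then $C_2$ are sufficiently large absolute integer constants. Constants hidden in $O(\cdot)$ depend on neither. Note that $\Delta\ge n\ge C_2$.

**LEMMA 8.** *(a) There is a subspace $U$ of codimension less than $r$, orthogonal to $q$ and $\mathbf 1$, such that the lattice $\Lambda=U\cap\mathbb Z^n$ has a basis $g_1,\dots,g_d$ with $d=\dim U$ and $\|g_l\|_\infty\le\Delta^2$.*

*(b) Every set $H$ of $r$ coordinates supports four pairwise orthogonal integer vectors $v_1,\dots,v_4$ that are orthogonal to $q$ and $\mathbf 1$ and have a common squared norm $N$ with $1\le N\le\Delta^3$.*

**Proof.** Consider at most eight integer linear forms in $r$ variables, with coefficients of absolute value at most $2^b$. On $\{0,\dots,\Delta\}^r$ each form takes at most $r2^b\Delta+1\le2^{2s^2}$ values. Since $(\Delta+1)^r>2^{16s^2}$, two points agree under all the forms. Their difference is a nonzero common zero with entries of absolute value at most $\Delta$.

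(a) Let $U$ be spanned by the integer vectors $v$ with $\|v\|_\infty\le\Delta$ and $q\cdot v=\mathbf 1\cdot v=0$. Every set of $r$ coordinates supports a nonzero vector of $U$. So extending a basis of $U$ to a basis of $\mathbb R^n$ by unit vectors takes fewer than $r$ of them.

Given $d$ independent vectors in a lattice of rank $d$, the lattice has a basis whose members are combinations of these vectors with coefficients in $[-1,1]$ (Cassels, 1959, Chapter I). This gives $\|g_l\|_\infty\le n\Delta\le\Delta^2$.

(b) Split $H$ into quadruples. For a vector $v_1$ supported on $H$, obtain $v_2,v_3,v_4$ by replacing each quadruple $(c_1,c_2,c_3,c_4)$ with, respectively,

$$(-c_2,c_1,-c_4,c_3),\qquad(-c_3,c_4,c_1,-c_2),\qquad(-c_4,-c_3,c_2,c_1).$$

The four vectors are pairwise orthogonal and have equal norms. Their orthogonality to $q$ and $\mathbf 1$ amounts to eight equations in $v_1$ of the kind above. So there is a nonzero solution with $N\le r\Delta^2\le\Delta^3$. □

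Fix four groups of $T$ pairs $(j',j'')$ of coordinates, all pairs disjoint. Let $G$ be the set of these $8T$ coordinates. We first solve our problem over the reals.

**LEMMA 9.** *Given a number $\delta_j\in[0,\frac14]$ for each pair, there are a vector $\zeta\in U$, a coordinate $i\notin G$, disjoint sets $F^+,F^-$ outside $G\cup\{i\}$, and a set $H\subseteq F^+$ of size $r$ with the following properties.*

*(a) $Q_i(\zeta)=-10^{-3}$, $\zeta_i=2+O(T/n)$, and $|\zeta_l|\le\frac54$ for $l\ne i$.*

*(b) $|F^\pm|\ge n/4$ and $|F^+\cup F^-|\ge n-9T$. The deviations $|\zeta_l\mp1|$, $l\in F^\pm$, vanish on $H$, are at most $0.01$ each, and are at most $T$ in total.*

*(c) All but at most $r$ pairs are* full*, meaning that $(\zeta_{j'},\zeta_{j''})=\pm(1,1+\delta_j)$.*

**Proof.** Consider the vectors $f\in U$ with $f_{j''}=(1+\delta_j)f_{j'}$ for all pairs, and with $|f_l|\le1$ on all coordinates other than the $j''$. In terms of those other coordinates, this set is a cube cut by fewer than $r$ homogeneous equations. Let $f$ be a vertex. Then fewer than $r$ of those coordinates differ from $\pm1$.

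Let $F_0^\pm=\{l\notin G:f_l=\pm1\}$, and let $F_0$ be their union. We have $|F_0|>n-9T$. Since $\mathbf 1\cdot f=0$, each part has at least $n/3$ elements. Choose $H\subseteq F_0^+$ of size $r$.

Let $U'$ consist of the vectors of $U$ supported on $F_0\setminus H$. Within that coordinate space, the projection onto the orthogonal complement of $U'$ has trace less than $r$. Since $|F_0^+\setminus H|\ge n/4$, there is an $i\in F_0^+\setminus H$ for which the projection $u$ of $e_i$ onto $U'$ satisfies

$$\|u-e_i\|_2\le2\sqrt{r/n},\qquad\text{and hence}\qquad \|u-e_i\|_1\le2\sqrt r. \tag{3}$$

For $\kappa\in[0,2]$ put $\zeta=f+\kappa u$. Both $\|\zeta\|_2^2$ and $\|\zeta\|_1$ equal $n+O(T)$, so

$$Q_i(\zeta)=n(1-\zeta_i/2)+O(T).$$

As $\kappa$ goes from $0$ to $2$, the coordinate $\zeta_i$ goes from $1$ to at least $2.9$. By continuity some $\kappa$ gives $Q_i(\zeta)=-10^{-3}$, and then $\zeta_i=2+O(T/n)$. Take $F^\pm=F_0^\pm\setminus\{i\}$. The remaining claims follow from (3) and the fact that $u$ vanishes outside $F_0\setminus H$. □

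We now pass to a random lattice point. Put $K=\Delta^{12}$ and $R=\Delta^6$. Choose the numbers $K\delta_j$ independently and uniformly from $\{0,\dots,K/4-1\}$. As functions of these numbers, fix the objects of Lemma 9, and fix $v_1,\dots,v_4$ and $N$ from Lemma 8(b) for the set $H$.

Rounding the coefficients of $K\zeta$ in the basis $g_1,\dots,g_d$ gives $z^0\in\Lambda$ with $\|z^0-K\zeta\|_\infty\le\Delta^3/2$. Independently of the $\delta_j$, choose $\xi$ uniformly from $\{0,\dots,R-1\}^d$, and put

$$z'=z^0+\sum_l\xi_lg_l .$$

Every outcome satisfies $\|z'-K\zeta\|_\infty\le2\Delta^9$, and therefore

$$\|z'/K-\zeta\|_1\le2/n^2. \tag{4}$$

**LEMMA 10.** *With probability at least $1-\Delta^{-31}$, the full pairs of each group form a $5K$-adjuster for $z'$.*

**Proof.** Fix a group. For each of its pairs put $\lambda_j(\xi)=\sum_l\xi_l(g_{l,j''}-g_{l,j'})$. A full pair has

$$a_j=z'_{j''}-z'_{j'}=\pm K\delta_j+\lambda_j(\xi)+\gamma_j,\qquad|\gamma_j|\le\Delta^3, \tag{5}$$

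and in particular $|a_j|\le K$. Sums and products over $j$ below run over the full pairs of the group. The fraction of subsets whose sum is a given integer $\sigma$ equals

$$\int_{-1/2}^{1/2}\cos\Big(2\pi\theta\big(\sigma-\tfrac12\textstyle\sum_ja_j\big)\Big)\prod_j\cos(\pi\theta a_j)\,d\theta. \tag{6}$$

Suppose $|\sigma-\frac12\sum_ja_j|\le5K$. The integrand is positive for $|\theta|\le1/(40K)$, and at least $\frac12$ for $|\theta|\le1/(40KT)$. So the range $|\theta|\le1/(40K)$ contributes at least $1/(40KT)$.

Elsewhere the integrand is bounded in absolute value by $\phi(\theta)=\prod_j|\cos(\pi\theta a_j)|$, which does not depend on $\sigma$. We claim that, for an absolute constant $c>0$,

$$\mathbb E\,\phi(\theta)\le2e^{-cT}\qquad\text{whenever }1/(40K)\le|\theta|\le\tfrac12. \tag{7}$$

Given (7), Markov's inequality shows that (6) is positive for all admissible $\sigma$ and all four groups, except with probability at most $320KTe^{-cT}$. This is at most $\Delta^{-31}$ when $C_1$ is large. It remains to prove (7).

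*Case 1: $|\theta|\le\Delta^{-4}$.* Condition on $\xi$, and put $\eta=1/4000$. Call a pair of the group, full or not, *good* if both numbers $\theta(\pm K\delta_j+\lambda_j(\xi))$ are at distance at least $\eta$ from $\mathbb Z$.

Each of these numbers is uniform on an arithmetic progression with $K/4$ terms and step $|\theta|$, where $|\theta|K/4\ge1/160$. Its probability of lying within $\eta$ of $\mathbb Z$ is at most

$$\frac{(|\theta|K/4+2)(2\eta/|\theta|+1)}{K/4}\le321(2\eta+|\theta|)<\frac14 .$$

So the pairs are good independently, each with probability at least $\frac12$. By Hoeffding's inequality, at least $T/4$ are good except with probability $e^{-T/8}$. In that event at least $T/4-r\ge T/8$ pairs are both good and full. By (5), each of them contributes a factor at most $\cos(\pi\eta/2)$ to $\phi(\theta)$. This gives (7).

*Case 2: $|\theta|>\Delta^{-4}$.* Condition on the $\delta_j$. By Dirichlet's approximation theorem, there is a reduced fraction $h/k$ with $k\le\Delta^4$ and $|\theta-h/k|\le1/(k\Delta^4)$. The case assumption excludes $k=1$. Let $p$ be a prime factor of $k$.

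Replace $\xi$ with $\xi'+(k/p)\varepsilon$, where $\xi'$ and $\varepsilon$ are independent and uniform on $\{-\Delta^4,\dots,R-1\}^d$ and $\{0,\dots,p-1\}^d$. Each original value of $\xi$ now has probability $(R+\Delta^4)^{-d}\ge R^{-d}/2$. So it suffices to bound the new expectation of $\phi(\theta)$ by $e^{-cT}$.

Condition also on $\xi'$. Since $|\lambda_j(\varepsilon)|\le2p\Delta^3$, the number $\theta a_j$ is within $2/\Delta$ of $c_j+h\lambda_j(\varepsilon)/p$, where $c_j$ is a constant.

Because $\Lambda=U\cap\mathbb Z^n$, its basis remains independent modulo $p$, and spans a subspace of $\mathbb F_p^n$ of codimension less than $r$. The differences over at least $T-r$ disjoint full pairs are independent linear forms on $\mathbb F_p^n$. Hence at least $T-2r$ of the corresponding $\lambda_j(\varepsilon)$ are independent and uniform modulo $p$.

An open arc of length $\frac14$ contains at most $\lceil p/4\rceil\le p/2$ of $p$ equally spaced points of $\mathbb R/\mathbb Z$. So for these pairs, independently and with probability at least $\frac12$ each, $c_j+h\lambda_j(\varepsilon)/p$ is at distance at least $\frac18$ from $\mathbb Z$. The factor in $\phi(\theta)$ is then at most $\cos(\pi/16)$. The expectation is thus at most $\big((1+\cos(\pi/16))/2\big)^{T-2r}$, which gives (7). □

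**LEMMA 11.** *With probability at least $\Delta^{-30}/2$, the integer $N$ divides each of $z'_i$, $z'\cdot v_1,\dots,z'\cdot v_4$ and $\|z'\|_2^2$.*

**Proof.** Condition on the $\delta_j$. Each class of $\Lambda/N\Lambda$ contains $z'$ with probability at least $N^{-d}(1-N/R)^d\ge N^{-d}/2$. The five linear congruences define a subgroup $\Gamma$ of index at most $N^5$. Since $N\le\Delta^3$, it suffices to show that a uniform element of $\Gamma$ has squared norm divisible by $N$ with probability at least $N^{-5}$.

Take independent uniform elements $u_1,\dots,u_5$ of $\Gamma$, and choose representatives in $\Lambda$. Every quadratic form in five variables over $\mathbb Q_p$ has a nontrivial zero (Serre, 1973, Chapter IV, Theorem 6). Scale such a zero to be primitive for each prime $p$ dividing $N$, and apply the Chinese remainder theorem. This shows that there is always a vector $c\in(\mathbb Z/N\mathbb Z)^5$ with

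$$\gcd(c_1,\dots,c_5,N)=1,\qquad\Big\|\sum_hc_hu_h\Big\|_2^2\equiv0\pmod N.$$

For each fixed $c$ satisfying the gcd condition, $\sum_hc_hu_h$ is uniform on $\Gamma$. A union bound over the at most $N^5$ vectors $c$ proves the claim. □

## 4. Exponential Lower Bounds

For a zero-one query with a few zeros, a trap can be written down directly. It can be chosen in a wide range of sizes.

**THEOREM 12.** *There is an absolute constant $c>0$ with the following property. Let $n\ge15$, let $q\in\{0,1\}^n$ have at least eleven zeros, and let $q_i=0$. For every positive integer $D\le c2^n/n$, there is a collection of $8D+1$ documents, exactly one of which contains term $i$, such that the following holds. With term $i$ as the target and any of the four similarities, Rocchio's algorithm with top-ranked feedback makes at least $D-L+1$ mistakes before it shows the relevant document.*

**Proof.** Besides $i$, set aside ten terms of weight zero. Eight of them form a set $P$, split into four pairs. From the remaining $n-11$ terms, form an even number $h\ge(n-15)/2$ of disjoint pairs, each consisting of two terms of equal weight. Put one term of each such pair into $A$ and the other into $B$. Add the last two terms set aside to $A$. Then $|A|=h+2$, $|B|=h$ and $q\cdot\mathbf 1_A=q\cdot\mathbf 1_B$.

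There are $\binom{h+2}{h/2+1}\binom{h}{h/2}=\Omega(2^n/n)$ subsets of $A\cup B$ containing half of $A$ and half of $B$. Choose $D$ complementary pairs of them. Let $X$ consist of the $8D$ unions of a chosen subset with one of the four pairs in $P$. Put

$$y=e_i+\mathbf 1_A,\qquad\mu=\tfrac12\mathbf 1_{A\cup B}+\tfrac14\mathbf 1_P .$$

All these documents have length $h+3$. The vector $y-\mu=e_i+\frac12\mathbf 1_A-\frac12\mathbf 1_B-\frac14\mathbf 1_P$ is orthogonal to $q$. Its inner product with any $x\in X$ is $\frac{h+2}4-\frac h4-\frac12=0$. This proves (T1).

For any $w$, one subset in each complementary pair has weight at least $\frac12w\cdot\mathbf 1_{A\cup B}$. One pair in $P$ has weight at least $\frac14w\cdot\mathbf 1_P$. This proves (T2), and Lemma 5 applies. □

We now prove the main result, which places no condition on $q$ other than its precision.

**THEOREM 13.** *There is an absolute constant $C$ with the following property. For every $n\ge2$ and every $b$-bit query $q$, there are a term $i$ and a collection in which exactly one document contains term $i$, such that the following holds. With term $i$ as the target and any of the four similarities, Rocchio's algorithm with top-ranked feedback makes at least*

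$$2^{\,n-C(\sqrt b+\log n)}-L$$

*mistakes before it shows the relevant document. This holds for all updating factors and all choices of the user.*

**Proof.** If the inequality $n\ge C_2T$ in (2) fails, the claimed bound is negative for a large enough $C$. So assume (2). Since $\Delta^{-30}/2>\Delta^{-31}$, some outcome $z'$ satisfies the conclusions of both Lemma 10 and Lemma 11. We modify $z'$ on $H$ so that $Q_i$ vanishes.

By (4) and Lemma 9(a), $Q_i(z')/K^2=-10^{-3}+O(1/n)$. Hence $-K^2/500\le Q_i(z')<0$. The integer $\|z'\|_1$ is even, because $\mathbf 1\cdot z'=0$. So by Lemma 11, $N$ divides $Q_i(z')$, and the numbers $\beta_h=z'\cdot v_h/N$ are integers. By Lagrange's four-square theorem, there are integers $\tau_1,\dots,\tau_4$ with

$$\sum_h\tau_h^2=\sum_h\beta_h^2-Q_i(z')/N .$$

Put $z=z'+\sum_h(\tau_h-\beta_h)v_h$. Then $q\cdot z=\mathbf 1\cdot z=0$. By orthogonality of the $v_h$,

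$$\|z\|_2^2=\|z'\|_2^2-Q_i(z'). \tag{8}$$

The vector $\zeta$ is constant on $H$, so it is orthogonal to each $v_h$. Thus (4) gives $\sqrt{N\sum_h\beta_h^2}\le2K/n^2$, and

$$\|z-z'\|_2\le K/\sqrt{500}+4K/n^2\le K/20 .$$

Consequently both $z$ and $z'$ are positive on $H$. Their difference is supported on $H$ and sums to zero, so $\|z\|_1=\|z'\|_1$ and $z_i=z_i'$. Now (8) gives $Q_i(z)=0$.

We check the other hypotheses of Lemma 7. We have $z_i=K(2+O(T/n))\in[1.9K,2.1K]$, while $|z_l|\le1.3K$ for $l\ne i$. So $z_i=\|z\|_\infty$.

Let $G_h$ be the union of the full pairs of group $h$. On these coordinates $z=z'$ and $0.99K\le|z_l|\le1.3K$. Since $2z_i\le5K$, hypothesis (c) follows from Lemma 10.

On $F^\pm$, the deviations $|z_l/K\mp1|$ are at most $0.06$ each and $O(T)$ in total. Since $K/z_i=\frac12+O(T/n)$, hypotheses (a) and (b) hold with some integer $S=O(T)$, provided $C_2$ is large.

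Lemma 7 now yields a $D$-trap with $D\ge2^{n-170S}/n^2\ge2^{n-C(\sqrt b+\log n)}$. Lemma 5 completes the proof. □

In particular, when $L$ is polynomial in $n$, the lower bound is $2^n/n^{O(1)}$ for every zero-one initial query, and indeed for every query with $O(\log^2n)$-bit weights. A single term is a disjunction of at most $k$ terms for every $k\ge1$, so both theorems apply to all these target classes.

## 5. Discussions

Two upper bounds show how much room for improvement remains. In this section $L=1$, and the user judges every document shown. We write $P_V$ for the orthogonal projection onto a subspace $V$.

Both bounds use the following *escape step*. Let $V$ be the span of the judged documents. Suppose a document $y$ of the collection satisfies $q\cdot(y-P_Vy)\ne0$. Then one of the allowed queries $\pm(q-P_Vq)$ gives $y$ a positive similarity, and gives every document in $V$ similarity zero. This query shows a document outside $V$.

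### 5.1. Quadratically Many Bits Suffice

**THEOREM 14.** *There is an $n^2$-bit query with the following property. For any of the four similarities, any collection and any unknown target with $k$ terms, a suitable choice of updating factors shows all relevant documents with at most $n-k$ mistakes. Moreover, $M(n,b)=n-1$ for all $b\ge n^2$.*

**Proof.** There are at most $2^{n^2}$ pairs $(V,y)$ in which $V$ is a proper subspace spanned by documents and $y\notin V$ is a document. For each pair, a uniformly random $n^2$-bit query is orthogonal to $y-P_Vy$ with probability less than $2^{-n^2-1}$. Fix a query $q$ for which this happens for no pair.

Use escape steps until the span $V$ of the judged documents contains the collection. From then on, let $J$ be the current set of terms that occur in no judged irrelevant document, and use the query $P_V\mathbf 1_J$. Its inner product with a document $x$ of the collection is $\mathbf 1_J\cdot x$. The set $J$ contains the target terms. So while a relevant document remains unjudged, the document shown contains a term of $J$.

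In both phases, each irrelevant document shown lies outside the span of the earlier irrelevant ones. All of them vanish on the $k$ target terms, so there are at most $n-k$.

Conversely, on the collection $\{e_1,\dots,e_n\}$, the first $n-1$ documents shown can all be declared irrelevant. Hence $M(n,b)\ge n-1$. □

### 5.2. Intermediate Precision

**THEOREM 15.** *There is an absolute constant $c>0$ such that, for any of the four similarities, $n\ge2$ and $0\le b\le n^2$,*

$$M(n,b)\le5n\cdot2^{\,n-c\sqrt{b/\log n}} .$$

**Proof.** In this proof let $s=\lfloor\sqrt{b/(8\log n)}\rfloor$, so that $s\le n$. We show that $M(n,b)\le4n2^ne^{-s/50}$. This is trivial for $s=0$. Otherwise put $W=n^{8s}$ and take the $b$-bit query

$$q=(1,W,\dots,W^{s-1},0,\dots,0).$$

*Claim. Let $V$ be spanned by documents and contain at least $2^{n-s}$ points of $\{0,1\}^n$. Let $y$ be a document and $z=y-P_Vy$. If $q\cdot z=0$, then $z_1=\dots=z_s=0$.*

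We use a maximal dissociated set, as in (Tao and Vu, 2009). Let $I$ be a maximal set of coordinates supporting no nonzero $\{0,\pm1\}$-vector of $V$. Two documents in $V$ that agree outside $I$ are equal, so $|I|\le s$.

By maximality, each $e_l$ is congruent modulo $V$ to a $\{0,\pm1\}$-vector supported on $I$. For $l\in I$ take this vector to be $e_l$. Let $B$ be the $|I|\times n$ matrix with these vectors as columns. Since $z\perp V$, we have $z=B^{\mathsf T}\alpha$, where $\alpha$ is the restriction of $z$ to $I$.

Let the columns of $E$ be a basis of $BV$ consisting of images of documents in $V$. Since $y-z\in V$ and $z\perp V$, there is a vector $\beta$ with

$$BB^{\mathsf T}\alpha+E\beta=By,\qquad E^{\mathsf T}\alpha=0 .$$

This square system has order at most $2s$ and integer entries of absolute value at most $n$. It is nonsingular, because $BB^{\mathsf T}$ is positive definite and $E$ has independent columns. By Cramer's rule, some nonzero multiple of $z$ has integer entries of absolute value at most $s(2sn)^{2s}<W$. Reading $q\cdot z=0$ modulo successive powers of $W$ proves the claim.

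We next describe how to pursue a chosen unjudged document $y$. Let $V$ be the span of the judged documents, and put $z=y-P_Vy$. If $V$ contains fewer than $2^{n-s}$ points of $\{0,1\}^n$, use any query. This happens at most $2^{n-s}$ times in the whole run. Otherwise, if $q\cdot z\ne0$, take an escape step.

In the remaining case, put $v=\sum_{l\le s}(2y_l-1)e_l$ and use a large positive multiple of $P_Vv$. By the claim $v\cdot z=0$. So $(P_Vv)\cdot x=v\cdot x$ both for $x\in V$ and for $x=y$.

Call $x$ *exceptional for $y$* if $|x|<0.4n$, or if $x$ agrees with $y$ on more than $0.6s$ of the first $s$ coordinates. By Hoeffding's inequality there are at most $2^{n+1}e^{-s/50}$ such documents, and $y$ is one of them. Put $a=v\cdot y\in[0,s]$. A non-exceptional $x\in V$ has $v\cdot x\le a-0.4s$.

Such an $x$ ranks strictly below $y$ under the inner product. For a sufficiently large multiple, the same holds under the dice and Jaccard similarities. For the cosine similarity it is clear when $a=0$. When $a>0$, we have

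$$\frac{v\cdot x}{\sqrt{|x|}}\le\frac{0.6a}{\sqrt{0.4n}}<\frac a{\sqrt{|y|}} .$$

So the document shown lies outside $V$ or is exceptional for $y$.

Finally, until a relevant document appears, repeatedly choose a document $y$ containing a term that occurs in no judged document, and pursue it until it is shown. Such a $y$ exists, since any relevant document qualifies. There are at most $n$ pursuits, and $V$ grows at most $n$ times. The number of mistakes is therefore at most

$$2^{n-s}+n+n2^{n+1}e^{-s/50}\le4n2^ne^{-s/50}.\qquad\square$$

## 6. Conclusions and Open Problems

When feedback is limited to top-ranked documents, Rocchio's algorithm may need $2^{n-o(n)}$ judgments to find a single document containing a single term. For lists of polynomial length, this happens on some collection for every initial query with $o(n^2)$-bit weights, however helpful the user is. A suitable initial query with $n^2$-bit weights reduces the cost to the optimal $n-1$. We leave three questions open.

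**PROBLEM 1.** Theorems 13 and 15 differ by a factor $O(\sqrt{\log n})$ in the term involving $b$. Is $n-\log M(n,b)=\Theta(\sqrt b)$ throughout the range $\log^2n\le b\le n^2$?

**PROBLEM 2.** Our traps depend on the initial query. How many bits per weight are needed for a polynomial expected number of mistakes if the initial query is drawn at random after the collection is fixed?

**PROBLEM 3.** Theorem 15 finds one relevant document. How does the worst-case cost of finding all relevant documents depend on $b$ when $b<n^2$?
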